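\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Dep}{\mathcal D}

\title{Exact ReLU generation of affine refinement trajectories:\\
sharp depth bounds and a recurrence criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the trajectory \(\gamma_1,\ldots,\gamma_n\) of a binary affine
refinement recursion with a finite mask, compactly supported continuous
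piecewise linear data, and stage-dependent forcing from a fixed
finite-dimensional space.  Each single iterate is known to have an exact ReLU
realization of fixed width and depth \(O(n)\).  We prove that this does not
extend to the trajectory, when every iterate must be an affine readout of one
hidden layer.  For widths \(w\) between a constant and \(2^n\), depth
\(O(n^2/w^2+n/\log w)\) always suffices, and this order is necessary for the
tent-map recursion with a forcing term that is merely switched on or off.  In
the worst case, therefore, recomputing every iterate has optimal order at fixed
width, and linear depth requires width of order \(\sqrt n\).

The lower bounds allow arbitrary real weights.  Their common source is that a
short run of layers which delivers many iterates confines them to a few affine
subspaces of small dimension.

For the tent-map recursion, we show that fixed width and linear depth are
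possible exactly when the forcing coefficients eventually satisfy a linear
recurrence.  For an arbitrary mask, a single forcing profile and generic
coefficients, fixed width forces quadratic depth unless the refinements of the
profile span a finite-dimensional space.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

\subsection{Background and motivation}

Refinement iterates can have exponentially many affine pieces and still be
represented by small ReLU networks.  Daubechies et al.\ \cite{refinable}
obtained exact realizations of fixed width and linear depth for scalar binary
refinement of continuous piecewise linear (CPwL) functions.  Vector-valued and
affine versions followed in \cite{loop,memory,folding}, stage-dependent masks
in \cite{liwang}, and lattice refinement in \cite{atlas,periodization}.

Our starting point is the folded construction of Gantumur and Bolorkhuu
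\cite{folding}.  It applies to the recursion
\begin{equation}
\label{eq:recursion}
  \gamma_{r+1}=V\gamma_r+\sum_{\alpha=0}^{N}\lambda_{r,\alpha}B^{(\alpha)},
  \qquad
  (Vf)(t)=\sum_{i\in\Z}A_if(2t-i),
\end{equation}
where finitely many \(A_i\in\R^{p\times p}\) are nonzero and the \emph{data}
\(\gamma_0,B^{(0)},\ldots,B^{(N)}:\R\to\R^p\) are compactly supported and
CPwL.  By \cite[Corollary~6.3]{folding}, for data in a preserved support
window, \(\gamma_n\) has a realization of fixed width and depth \(O(n)\),
whatever the real coefficients \(\lambda_{r,\alpha}\) are.

That network visits every iterate on its way to \(\gamma_n\), but at a
different point each time.  If
\[
  \tau(t)=\max\{0,1-|2t-1|\}
\]
is the tent map, then after \(m\) backward steps it holds the vectorization of
\(\gamma_m\) at \(\tau^{n-m}(x)\), and not at the input \(x\).  One may ask
whether this inside-out order is only a feature of the construction.  Could
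another narrow network of linear depth run the recursion at the input point,
and deliver \(\gamma_1(x),\ldots,\gamma_n(x)\) along the way?  Concatenating
the \(n\) separate networks does so in depth \(O(n^2)\).

We show that at fixed width nothing better is possible in general.  The
obstruction is already present for \(p=1\), \(A_0=A_1=1\), \(\gamma_0=0\), and
the single forcing profile \(\tau\).  We call this the \emph{tent recursion}.
It reads \(\gamma_{r+1}=\gamma_r\circ\tau+\lambda_r\tau\), and its solution is
\begin{equation}
\label{eq:tent}
  \gamma_m=\sum_{j=1}^{m}\lambda_{m-j}\,\tau^j ,
\end{equation}
where \(\tau^j\) is the \(j\)-fold composition.  Here the parity-reduced fiber
of \cite{folding} is one-dimensional and the cone switch is the identity, so
the order of evaluation is the only difficulty left.  For comparison, the
partial sums \(\sum_{j\le m}\lambda_j\tau^j\) of a Takagi series can all be
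accumulated in one pass \cite{nonlinear}.  Reversing the coefficients, as in
\eqref{eq:tent}, can raise the depth from linear to quadratic.

\subsection{Main results}

A ReLU network \emph{generates} \(f_1,\ldots,f_n\) if each \(f_m\) is an affine
function of the values in some hidden layer \(\ell(m)\).  It does so
\emph{chronologically} if \(\ell(1)\le\cdots\le\ell(n)\).  Let \(\Dep_w(n)\)
be the least depth of a network of width at most \(w\) that generates
\(\gamma_1,\ldots,\gamma_n\), and let \(\Dep^\uparrow_w(n)\) be the least depth
for chronological generation.  Either may be infinite, and
\(\Dep_w(n)\le\Dep^\uparrow_w(n)\).  The weights are arbitrary real numbers,
and may depend on \(n\) and on all the forcing coefficients.

\begin{theorem}[Sharp width--depth law]
\label{thm:main}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.5em]
\item There are \(C_0,C_1>0\), depending only on the mask and the data in
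\eqref{eq:recursion}, such that for all forcing coefficients
\[
  \Dep^\uparrow_w(n)\le C_1\Bigl(\frac{n^2}{w^2}+\frac{n}{\log_2w}\Bigr),
  \qquad C_0\le w\le2^n .
\]
\item Consider the tent recursion with independent uniformly distributed
\(\lambda_r\in\{0,1\}\).  Almost surely, for all sufficiently large \(n\) and
all \(w\ge2\),
\[
  \Dep_w(n)\ge\max\Bigl\{\frac{n^2}{64w^2},\ \frac{n}{2\log_2w}\Bigr\}.
\]
\end{enumerate}
\end{theorem}

Example~\ref{ex:legendre} gives an explicit sequence of zeros and ones with a
lower bound of order \(n^2/w^2\) for \(w\le\sqrt n/24\).  The next result
identifies all coefficient sequences for which linear depth survives.

\begin{theorem}[Recurrence criterion]
\label{thm:criterion}
Consider the tent recursion with real coefficients, and let
\(\Lambda(z)=\sum_{r\ge0}\lambda_rz^r\) be their formal generating series.
If \(\Lambda\) is rational, then there is a width \(w\) with
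\(\Dep^\uparrow_w(n)\le n+2\) for all \(n\).  Otherwise
\(\Dep_w(n)/n\to\infty\) for every fixed \(w\).
\end{theorem}

Rationality means that \((\lambda_r)\) eventually satisfies a linear recurrence
with constant coefficients.  For zeros and ones, it means eventual periodicity.
Finally, the quadratic cost is not special to the tent map.

\begin{theorem}[Arbitrary masks]
\label{thm:generic}
Consider \eqref{eq:recursion} with a single forcing profile \(B\) and
coefficients \(\lambda_r\).
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.5em]
\item If \(B,VB,V^2B,\ldots\) span a finite-dimensional space, then there is a
width \(w\) with \(\Dep^\uparrow_w(n)\le n+2\) for all \(n\) and all
coefficients.
\item Otherwise there is \(c=c(V,B)>0\) with the following property.  If the
\(\lambda_r\) are algebraically independent over the field \(\K\) generated by
the mask entries and the slopes of the components of \(\gamma_0\) and \(B\),
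then \(\Dep_w(n)\ge cn^2/w^3\) for \(1\le w\le c\sqrt n\).
\end{enumerate}
\end{theorem}

Since \(\K\) is countable, almost every sequence in \([0,1]\) satisfies the
independence hypothesis.  In case (b), the optimal depth is then
\(\Theta(n^2)\) at every fixed width \(w\ge C_0\).

All these lower bounds concern the whole trajectory, and they use the
requirement that each readout sees one layer.  If a readout could use all
layers at once, fixed width and linear depth would suffice, at the price of
\(O(n^2)\) readout weights.

\subsection{Contribution and relation to earlier work}

The depth lower bounds for refinement iterates in \cite{liwang,atlas} count
affine pieces, as in \cite{telgarsky}, and give order \(n/\log w\).  The whole
trajectory has only \(O(2^n)\) breakpoints and \(O(n)\) free coefficients, so
neither counting pieces nor counting parameters yields a superlinear bound.
We use the following three arguments instead.

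\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item \emph{Parity of slopes.}
A network that is too shallow makes some combination of \(w+1\) iterates
constant on a large set.  For the tent recursion with integer coefficients,
reduction modulo two bounds the measure of this set through the weights of a
binary code.

\item \emph{From flat sets to recurrences.}
At fixed width and linear depth, the measure of the set stays bounded below.
The Littlewood--Offord inequality \cite{erdos} and compactness then produce an
exact recurrence.

\item \emph{Fresh breakpoints.}
In Theorem~\ref{thm:generic}(b), new breakpoints of \(V^jB\) appear at bounded
intervals in \(j\).  This forces every run of layers that delivers \(4w\) late
iterates to contain a number of weights proportional to \(n\).
\end{enumerate}

Cutting a computation into segments with many outputs is the classical method
for time--space tradeoffs \cite{borodincook}.  Tompa \cite{tompa} and
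Abrahamson \cite{abrahamson} proved quadratic tradeoffs for convolution.  Their
arguments rely on the memory being too small to hold the input.  Here the input
is one real number, which a single unit carries through all layers, so those
results do not apply.  Argument (iii) belongs to the tradition of transcendence
degree bounds \cite[Chapter~5]{bcs}.  Linear independence over \(\mathbb Q\)
was used for ReLU depth bounds in \cite{krishnanmossel}.

The upper bounds use the familiar device of checkpointing, together with an
auxiliary forward state.  The latter propagates mask coefficients forward, as
in \cite{refinable,loop}, and separates translates by residue classes, in the
spirit of \cite{periodization}.

\subsection{Organization}

Section~\ref{sec:preliminaries} fixes notation and proves the slab lemma that
underlies the superlinear bounds.  Section~\ref{sec:upper} contains the
constructions.  Sections~\ref{sec:onoff} and~\ref{sec:criterion} treat the tent
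recursion, and Section~\ref{sec:generic} treats arbitrary masks.
Appendix~\ref{app:approximate} determines the cost of approximate chronological
generation at fixed width for a class of on--off sequences.

\section{Trajectories and thin slabs}
\label{sec:preliminaries}

\subsection{Network and CPwL conventions}

Let \(\sigma(y)=\max\{y,0\}\), applied entrywise.  A network of width at most
\(w\) and depth \(D\) consists of maps
\[
  h_0(t)=t,\qquad
  h_\ell=\sigma(W_\ell h_{\ell-1}+b_\ell)\in\R^{w_\ell},
  \qquad w_\ell\le w,\quad 1\le\ell\le D.
\]
The entries of \(W_\ell\) are the \emph{weights} of layer \(\ell\).  A function
is \emph{available} at layer \(\ell\) if it is an affine function of
\(h_\ell\).  Since \(y=\sigma(y)-\sigma(-y)\), two units carry an available
scalar to the next layer.  In particular, wiring the input to every layer
changes the width by at most two.

All CPwL functions below have finitely many pieces.  We write
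\[
  [f](x)=f'(x+)-f'(x-),
\]
and call \(x\) a breakpoint of \(f\) if \([f](x)\ne0\).  A compactly supported
CPwL function has the hinge representation
\(f(y)=\sum_\kappa[f](\kappa)\,\sigma(y-\kappa)\).  Intervals of indices are
understood to consist of integers.

\subsection{Convolution form of the recursion}

Fix an integer \(L\ge1\) such that the mask is supported in \([-L+1,L-1]\) and
the data are supported in \([-L,L]\).  Then \(V\) preserves \([-L,L]\).  We have
\begin{equation}
\label{eq:iterated-mask}
  (V^jf)(t)=\sum_kA^{(j)}_kf(2^jt-k),
  \qquad
  A^{(j+s)}_l=\sum_kA^{(j)}_kA^{(s)}_{l-2^sk},
\end{equation}
where \(A^{(j)}_k=0\) for \(|k|>(2^j-1)(L-1)\).  The solution of
\eqref{eq:recursion} is
\begin{equation}
\label{eq:convolution}
  \gamma_m=V^m\gamma_0+
  \sum_{\alpha=0}^N\sum_{j=0}^{m-1}\lambda_{m-1-j,\alpha}\,V^jB^{(\alpha)}.
\end{equation}

\subsection{Thin slabs}

\begin{lemma}[Slab lemma]
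\label{lem:slab}
Suppose that a network of width at most \(w\) and depth \(D\) generates
\(f_1,\ldots,f_n\).  Let \(I\subset\{1,\ldots,n\}\) and \(1\le k\le|I|\).
There are a set \(S\subset I\) of size \(k\), a layer \(\ell\), and an integer
\(0\le\Delta\le2kD/|I|\) with the following property.  The line splits into at
most \(2^{w\Delta}\) sets \(X\), each a finite union of intervals and points,
such that
\begin{equation}
\label{eq:slab}
  \bigl(f_m(t)\bigr)_{m\in S}=M_Xh_\ell(t)+y_X,
  \qquad t\in X.
\end{equation}
Here \(y_X\) is a constant vector, and the entries of \(M_X\) are integer
polynomials in the weights of layers \(\ell+1,\ldots,\ell+\Delta\) and of the
readouts indexed by \(S\).  If the generation is chronological and \(I\) is an
interval, then \(S\) can be taken to be an interval.
\end{lemma}

\begin{proof}
Order \(I\) by the readout layer \(\ell(m)\), breaking ties by \(m\).  Cut this
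list into \(\lfloor|I|/k\rfloor\ge|I|/(2k)\) consecutive groups of size \(k\),
and discard the remainder.  The differences between the last and first readout
layers of the groups sum to at most \(D\).  Hence some group \(S\) is read
within layers \(\ell,\ldots,\ell+\Delta\), with \(\Delta\le2kD/|I|\).

Partition the line according to which units in layers
\(\ell+1,\ldots,\ell+\Delta\) are positive.  There are at most \(2^{w\Delta}\)
classes, and they have the stated form because every unit is CPwL.  On one
class, each of these ReLUs acts as the identity or as zero, which gives
\eqref{eq:slab}.
\end{proof}

\section{Forward generation of the trajectory}
\label{sec:upper}

In this section, constants depend only on the mask and the data.

\subsection{An auxiliary forward state}

We need a state of fixed dimension from which the terms in
\eqref{eq:convolution} can be produced in increasing order of \(j\).  For the
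tent recursion, \(\tau^j\) itself would do.

\begin{lemma}[Forward state]
\label{lem:forward}
There are a constant \(C\ge1\) and CPwL maps \(Z_0,Z_1,\ldots\) on \(\R\), each
with at most \(C\) components, such that the following hold.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.5em]
\item At most \(C\) units in the first layer make \(Z_0\) available.
\item If \(Z_j\) is available at some layer and \(s\ge1\), then at most
\(C2^s\) units in the next layer make available \(Z_{j+1},\ldots,Z_{j+s}\),
\(V^j\gamma_0\), and all \(V^jB^{(\alpha)}\).
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that the mask entries are nonnegative.  Indeed, the matrices
\[
  \widetilde A_i=
  \begin{bmatrix}\sigma(A_i)&\sigma(-A_i)\\ \sigma(-A_i)&\sigma(A_i)\end{bmatrix},
  \qquad
  E=\begin{bmatrix}I_p&-I_p\end{bmatrix}
\]
satisfy \(E\widetilde A_i=A_iE\), so that \(V^jf=E\widetilde V^j(f,0)\).

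For a continuous scalar function \(g\) supported in \([-L-1,L+1]\) and a
residue \(i\) modulo \(2L+2\), define the matrix-valued function
\[
  \langle g\rangle_{j,i}(t)=\sum_{k\equiv i}A^{(j)}_k\,g(2^jt-k).
\]
At most one term is nonzero at each \(t\), and \(A^{(j)}_k\) has nonnegative
entries.  The linear map \(g\mapsto\langle g\rangle_{j,i}\) therefore commutes
with \(\sigma\).

Let \(\chi\) equal \(1\) on \([-L,L]\), vanish outside \([-L-1,L+1]\), and be
affine on the two remaining intervals.  Let \(\bar y\) be the point of
\([-L,L]\) nearest to \(y\), and put \(\eta(y)=\chi(y)\bar y\).  Both \(\chi\)
and \(\eta\) are CPwL with integer breakpoints.  Set
\[
  Z_j=\bigl(\langle\chi\rangle_{j,i},\langle\eta\rangle_{j,i}\bigr)_i .
\]
Each component of \(Z_0\) is \(\chi\), \(\eta\), or zero, which proves (i).

If \(g\) is CPwL and supported in \([-L,L]\), its hinge representation gives
\[
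  \sum_\kappa[g](\kappa)\,\sigma\bigl(\eta(y)-\kappa\chi(y)\bigr)
  =\chi(y)g(\bar y)=g(y).
\]
Consequently, we have
\begin{equation}
\label{eq:lifted-hinge}
  \langle g\rangle_{j,i}
  =\sum_\kappa[g](\kappa)\,
  \sigma\bigl(\langle\eta\rangle_{j,i}-\kappa\langle\chi\rangle_{j,i}\bigr).
\end{equation}
Place in the next layer the units on the right of \eqref{eq:lifted-hinge}, for
all \(i\) and all \(\kappa\) that lie in \(2^{-s}\Z\cap[-L,L]\) or are
breakpoints of the data.  There are \(O(2^s)\) of them.

If \(f\) is one of the data, with components \(f_\nu\), then
\(V^jf=\sum_{i,\nu}\langle f_\nu\rangle_{j,i}\mathbf e_\nu\) is now available.
For \(1\le r\le s\) and \(\phi\in\{\chi,\eta\}\), identity
\eqref{eq:iterated-mask} yields
\[
  \langle\phi\rangle_{j+r,i'}
  =\sum_i\ \sum_{e\equiv i'-2^ri}
  \bigl\langle\phi(2^r\cdot{}-e)\bigr\rangle_{j,i}\,A^{(r)}_e ,
\]
where \(|e|\le(2^r-1)(L-1)\).  Each function \(\phi(2^r\cdot{}-e)\) has its
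breakpoints in \(2^{-s}\Z\), and is supported where
\(|y|\le L-1+2^{1-r}\le L\).  Thus \eqref{eq:lifted-hinge} applies, and
\(Z_{j+r}\) is available too.
\end{proof}

\subsection{Checkpointed convolution}

A wide network gains a factor of order \(w\) twice.  It accumulates many
iterates at once, and it feeds them from many stored states at once.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let \(1\le k\le n\) and \(s\ge1\) be integers.  Put \(d=\lceil(n+1)/k\rceil\),
so that \(n<kd\le2n\).  The network has two parts.

\begin{enumerate}[label=\textup{(\arabic*)},leftmargin=2.8em]
\item Compute \(Z_0\), and advance it by \(s\) levels per layer using
Lemma~\ref{lem:forward}.  Keep the \(k\) checkpoints \(Z_{ad}\), \(0\le a<k\),
as they appear, and carry them through all later layers.  This takes at most
\(1+\lceil2n/s\rceil\) layers.

\item Divide \(1,\ldots,n\) into \(\lceil n/k\rceil\) consecutive batches of
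size at most \(k\), and treat them in order.  For one batch, start a working
copy at every checkpoint, and a zero accumulator for every index \(m\) in the
batch.  For \(i=0,\ldots,d-1\), use one layer to advance all working copies from
\(Z_{ad+i}\) to \(Z_{ad+i+1}\) and to carry the accumulators.  The terms of
\eqref{eq:convolution} containing \(V^{ad+i}\), \(0\le a<k\), are available at
this layer.  Add them to the accumulators, which is an affine operation.  After
\(d\) layers, all iterates of the batch are available.
\end{enumerate}

The generation is chronological.  The width is at most \(C'(k+2^s)\) for a
constant \(C'\), and the depth is at most \(2+2n/s+4n^2/k^2\).  Choose
\[
  k=\min\bigl\{n,\lfloor w/(2C')\rfloor\bigr\},
  \qquad
  s=\bigl\lfloor\log_2\bigl(w/(2C')\bigr)\bigr\rfloor .
\]
For \(w\) above a suitable constant \(C_0\), the depth is
\(O(1+n/\log_2w+n^2/w^2)\).  The first term is absorbed when \(w\le2^n\).
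\end{proof}

\subsection{Two cases of linear depth}

The following proves the first half of Theorem~\ref{thm:criterion} and
Theorem~\ref{thm:generic}(a).

\begin{proposition}[One-pass generation]
\label{prop:one-pass}
Suppose that every series \(\sum_r\lambda_{r,\alpha}z^r\) is rational, or that
the functions \(V^jB^{(\alpha)}\) span a finite-dimensional space.  Then there
is a width \(w\) with \(\Dep^\uparrow_w(n)\le n+2\) for all \(n\).  In the second
case, \(w\) does not depend on the coefficients.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:forward} with \(s=1\), a network of fixed width makes
\(V^j\gamma_0\) and all \(V^jB^{(\alpha)}\) available at layer \(j+2\).  It
remains to supply \(\xi_m=\gamma_m-V^m\gamma_0\) at layer \(m+2\).

In the first case, write the series as \(P_\alpha/Q\) with \(Q(0)=1\).  Then
\eqref{eq:convolution} gives
\[
  Q(z)\sum_m\xi_mz^m=z\sum_\alpha P_\alpha(z)\sum_jz^jV^jB^{(\alpha)}.
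\]
Thus, for a fixed \(d\), the function \(\xi_m\) is a linear combination of
\(\xi_{m-i}\) and \(V^{m-i}B^{(\alpha)}\) with \(1\le i\le\min\{d,m\}\).
Carrying these takes a fixed number of units.  In the second case, compute a
basis of the span in the first layer and carry it throughout.
\end{proof}

\section{The tent recursion with on--off forcing}
\label{sec:onoff}

In this section and the next, \(\gamma_m\) is given by \eqref{eq:tent}, and
\(\lambda_r=0\) for \(r<0\).

\subsection{Flat combinations of iterates}

Let \(\Prob\) be Lebesgue measure on \([0,1]\).  Set \(\varepsilon_j(x)=1\) if
the \(j\)-th binary digit of \(x\) is zero, and \(\varepsilon_j(x)=-1\)
otherwise.  These signs are independent and uniform, and
\((\tau^j)'=2^j\varepsilon_j\) on \([0,1]\) away from the dyadic points.  For
\(S\subset\{1,\ldots,n\}\) and \(c\in\R^S\), we have
\begin{equation}
\label{eq:mu}
  \sum_{m\in S}c_m\gamma_m=\sum_{j=1}^n\mu_j\tau^j,
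  \qquad
  \mu_j:=\sum_{m\in S}c_m\lambda_{m-j}.
\end{equation}

\begin{lemma}[Flat combination]
\label{lem:flat}
Suppose that \(\Dep_w(n)\le D<\infty\), and let \(I\subset\{1,\ldots,n\}\) have
at least \(w+1\) elements.  There are \(S\subset I\) of size \(w+1\) and a
nonzero \(c\in\R^S\) such that
\begin{equation}
\label{eq:flat}
  \Prob\Bigl(\sum_{j=1}^n2^j\mu_j\varepsilon_j=0\Bigr)\ge2^{-4w^2D/|I|}.
\end{equation}
If the \(\lambda_r\) are integers, the entries of \(c\) can be taken to be
integers with greatest common divisor one.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:slab} with \(k=w+1\le2w\).  Then
\(w\Delta\le4w^2D/|I|\), so one of the sets \(X\) meets \([0,1]\) in measure at
least \(2^{-4w^2D/|I|}\).  At interior points of \(X\), the slope vectors
\((\gamma_m')_{m\in S}\) lie in the range of \(M_X\).  They therefore span a
subspace of \(\R^S\) of dimension at most \(w\), and any nonzero \(c\)
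orthogonal to it satisfies \eqref{eq:flat}.  If the \(\lambda_r\) are integers,
so are the slopes.  We may then choose \(c\) rational and rescale it.
\end{proof}

\subsection{Reduction modulo two}

\begin{proposition}[Parity bound]
\label{prop:parity}
Let the \(\lambda_r\) be integers, and let \(I\subset\{1,\ldots,n\}\) have at
least \(w+1\) elements.  Suppose that, for every nonempty \(T\subset I\) with
\(|T|\le w+1\), the sum \(\sum_{m\in T}\lambda_{m-j}\) is odd for at least
\(\nu\) indices \(j\in[1,n]\).  Then we have
\[
  \Dep_w(n)\ge\frac{\nu|I|}{4w^2}.
\]
\end{proposition}

\begin{proof}
Assume that \(D=\Dep_w(n)\) is finite, and take the integer vector \(c\) from
Lemma~\ref{lem:flat}.  The set \(T\) of indices with \(c_m\) odd is nonempty,
and \(\mu_j\equiv\sum_{m\in T}\lambda_{m-j}\pmod2\).  Hence the set \(J\) of
indices with \(\mu_j\) odd has at least \(\nu\) elements.

Fix the signs outside \(J\).  Two different choices of the signs in \(J\) give
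different values of \(\sum_j2^j\mu_j\varepsilon_j\).  Indeed, if \(j\) is the
least index at which they disagree, the difference is an odd multiple of
\(2^{j+1}\).  The probability in \eqref{eq:flat} is therefore at most
\(2^{-\nu}\), and so \(4w^2D/|I|\ge\nu\).
\end{proof}

For random coefficients, the hypothesis follows from the usual
Gilbert--Varshamov argument for Toeplitz codes.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let \(I=(n/2,n]\) and \(h=|I|=\lceil n/2\rceil\).  Fix a nonempty \(T\subset I\),
with largest element \(m_*\ge h\).  For \(1\le j\le h\), the sum
\(\sum_{m\in T}\lambda_{m-j}\) consists of \(\lambda_{m_*-j}\) and coefficients
of smaller index.  The parities of these \(h\) sums are thus independent and
uniform.  By Hoeffding's inequality, fewer than \(n/8\) of them are odd with
probability at most \(e^{-h/8}\le e^{-n/16}\).

There are at most \(n^{n^{2/3}+1}\) nonempty sets \(T\) with
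\(|T|\le n^{2/3}+1\), and \(\sum_nn^{n^{2/3}+1}e^{-n/16}\) converges.  By the
Borel--Cantelli lemma and Proposition~\ref{prop:parity}, almost surely, for all
large \(n\),
\begin{equation}
\label{eq:quadratic}
  \Dep_w(n)\ge\frac{n^2}{64w^2},
  \qquad w\le n^{2/3}.
\end{equation}

The other bound is the standard count of pieces.  Almost surely there is a
least \(r_0\) with \(\lambda_{r_0}=1\).  For \(n>r_0\), the highest term of
\(\gamma_n\) is \(\tau^{n-r_0}\), so the \(2^{n-r_0-1}\) odd multiples of
\(2^{r_0-n}\) in \([0,1]\) are breakpoints of \(\gamma_n\).  Each layer divides
an interval on which the preceding layer is affine into at most \(w+1\) such
intervals.  For large \(n\) and all \(w\ge2\), it follows that
\[
  \Dep_w(n)\ge\frac{n-r_0-1}{\log_2(w+1)}\ge\frac{n}{2\log_2w}.
\]
If \(w>n^{2/3}\), then \(n\log_2w\le w^{3/2}\log_2w\le32w^2\).  The last display
then implies the inequality in \eqref{eq:quadratic} for these widths as well.
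\end{proof}

\subsection{An explicit sequence}

\begin{example}[Quadratic nonresidues]
\label{ex:legendre}
For \(s\ge1\), let \(q_s\) be the largest prime not exceeding \(4^s\).  Put
\(\lambda_r=1\) if \(4^s\le r<4^{s+1}\) and \(r\) is a quadratic nonresidue
modulo \(q_s\), and put \(\lambda_r=0\) for all other \(r\).  We claim that
\[
  \Dep_w(n)\ge2^{-14}\,\frac{n^2}{w^2},
  \qquad 1\le w\le\frac{\sqrt n}{24}.
\]

Choose \(s\) with \(4^{s+1}\le n<4^{s+2}\), and write \(q=q_s\).  Bertrand's
postulate gives \(q>n/32\), and hence \(w+1\le\sqrt q/2\).  Take
\(I=(2\cdot4^s,\,2\cdot4^s+q]\).  For \(m\in I\) and \(1\le j\le q\), the index
\(m-j\) lies in \([4^s,4^{s+1})\).

Let \(T\subset I\) have \(k\) elements, where \(1\le k\le w+1\).  The polynomial
\(F(j)=\prod_{m\in T}(m-j)\) has \(k\) simple roots modulo \(q\).  Weil's bound
\cite[Theorem~5.41]{lidl} says that the sum of the Legendre symbols of \(F(j)\),
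over \(1\le j\le q\), has absolute value at most \((k-1)\sqrt q\).  The symbol
therefore equals \(-1\) for at least
\[
  \tfrac12\bigl(q-k-(k-1)\sqrt q\bigr)\ge\tfrac12\bigl(q-k\sqrt q\bigr)\ge q/4
\]
values of \(j\).  For each of them, \(\sum_{m\in T}\lambda_{m-j}\) is odd.
Proposition~\ref{prop:parity} gives \(\Dep_w(n)\ge q^2/(16w^2)\), which proves
the claim.
\end{example}

\section{Linear depth and linear recurrences}
\label{sec:criterion}

We use the Littlewood--Offord inequality of Erd\H{o}s \cite{erdos}.  If exactly
\(k\ge1\) of the real numbers \(a_j\) are nonzero, then
\begin{equation}
\label{eq:LO}
  \Prob\Bigl(\sum_ja_j\varepsilon_j=0\Bigr)
  \le2^{-k}\binom{k}{\lfloor k/2\rfloor}\le k^{-1/2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
The rational case is covered by Proposition~\ref{prop:one-pass}.  Conversely,
suppose that \(\Dep_w(n)\le Cn\) for some positive integers \(w,C\) and
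infinitely many \(n\).  We show that \(\Lambda\) is rational.

For each such \(n\ge2(w+1)\), apply Lemma~\ref{lem:flat} with \(I=(n/2,n]\).
The probability in \eqref{eq:flat} is at least \(2^{-8w^2C}\).  By
\eqref{eq:LO}, at most \(K:=2^{16w^2C}\) of the \(\mu_j\) are nonzero.  Let
\(m_*>n/2\) be the largest index with \(c_{m_*}\ne0\), and put
\[
  Q_n(z)=\sum_{m\in S,\ m\le m_*}c_mz^{m_*-m}.
\]
This polynomial has at most \(w+1\) terms, and \(Q_n(0)\ne0\).  For
\(0\le i<m_*\), the coefficient of \(z^i\) in \(Q_n\Lambda\) is \(\mu_{m_*-i}\).
Hence \(Q_n\Lambda\) has at most \(K\) nonzero coefficients in degrees below
\(n/2\).

The degrees of the \(Q_n\) need not be bounded, since the iterates may be read
in any order.  Pass to a subsequence along which \(Q_n\) has a fixed number of
terms and each of its exponents, listed increasingly, is either constant or
tends to infinity.  Let \(R_n\) consist of the terms with constant exponents.
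These polynomials have bounded degree, and they are nonzero because
\(Q_n(0)\ne0\).  There are integers \(g_n\to\infty\), with \(g_n\le n/2\), such
that \(Q_n\equiv R_n\pmod{z^{g_n}}\).  Thus \(R_n\Lambda\) has at most \(K\)
nonzero coefficients in degrees below \(g_n\).

Normalize the coefficient vector of \(R_n\) to have length one, and pass to a
further subsequence converging to a polynomial \(R\ne0\).  If \(R\Lambda\) had
\(K+1\) nonzero coefficients, the same coefficients of \(R_n\Lambda\) would be
nonzero for large \(n\), and their degrees would be below \(g_n\).  This is
impossible.  Hence \(R\Lambda\) is a polynomial, and \(\Lambda\) is rational.
\end{proof}

\begin{remark}[No uniform rate]
\label{rem:slow}
The divergence in Theorem~\ref{thm:criterion} can be arbitrarily slow.  Given a
nondecreasing unbounded function \(\omega\), choose positive integers \(r_s\)
with \(r_{s+1}\ge2r_s\) and \(\omega(r_{s+1})\ge r_s\).  Let \((\lambda_r)\) be
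the indicator of \(\{r_1,r_2,\ldots\}\), which is not eventually periodic.  If
\(s\ge2\), \(r_s<n\le r_{s+1}\), and \(m\le n\), then
\[
  \gamma_m=\sum_{i\le s,\ r_i<m}\tau^{m-r_i}.
\]
As \(m\) increases, maintain \(\tau^{\max\{m-r_s,0\}}\) and
\(\tau^{\max\{m-r_{s-1},0\}}\).  The first supplies the term \(i=s\).  The other
terms are obtained by applying \(\tau\) at most \(r_{s-1}\) times to a copy of
the second.  This takes fixed width and depth \(O(nr_{s-1})=O(n\omega(n))\).
\end{remark}

\section{Generic forcing for arbitrary masks}
\label{sec:generic}

Throughout this section, the functions \(u_j=V^jB\) span an
infinite-dimensional space.  All of them are supported in \([-L,L]\).

\subsection{Fresh breakpoints}

Call an index \(j\ge0\) \emph{fresh} if \(u_j\) has a breakpoint that is not a
breakpoint of any \(u_i\) with \(i<j\).

\begin{lemma}[Bounded gaps between fresh indices]
\label{lem:fresh}
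There is an integer \(\rho\ge1\) such that \([e,e+\rho)\) contains a fresh index
for every integer \(e\ge0\).
\end{lemma}

\begin{proof}
By \eqref{eq:iterated-mask}, the slope jumps satisfy
\begin{equation}
\label{eq:jumps}
  [u_{e+i}](x)=2^e\sum_kA^{(e)}_k\,[u_i](2^ex-k).
\end{equation}
Let \(\Xi\subset\R/\Z\) be the finite set of classes of the breakpoints of
\(B\).  Let \(e(x)\) be the least \(e\ge0\) for which the class of \(2^ex\) lies
in \(\Xi\), with \(e(x)=\infty\) if there is none.  Taking \(i=0\) in
\eqref{eq:jumps} shows that \([u_j](x)=0\) for \(j<e(x)\).

Let \(\Omega\) consist of the points \(x\in[-L,L]\) with \(e(x)<\infty\) whose
class lies in \(\bigcup_{i\ge0}2^i\Xi\).  This set is finite.  Indeed, the
doubling orbit of a point of \(\Xi\) either is finite or has pairwise distinct
terms, and in the second case it visits \(\Xi\) for a last time.  Put
\(\rho=p|\Omega|\) and \(v_i=([u_i](x))_{x\in\Omega}\in\R^\rho\).

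If \(x\in\Omega\), then each point \(2x-k\) belongs to \(\Omega\), lies outside
\([-L,L]\), or satisfies \(e(2x-k)=\infty\).  In the last two cases it is not a
breakpoint of any \(u_i\).  Thus \eqref{eq:jumps} gives
\(v_{i+1}=\mathsf Tv_i\) for a fixed matrix \(\mathsf T\).

Now let \(x\) be a breakpoint of some \(u_j\), and put \(e=e(x)\).  Every point
\(2^ex-k\) in \([-L,L]\) belongs to \(\Omega\), so
\([u_{e+i}](x)=H_x\mathsf T^iv_0\) for a matrix \(H_x\) independent of \(i\).
This sequence is not identically zero.  By the Cayley--Hamilton theorem, it is
nonzero for some \(i<\rho\).  Hence the first index \(j\) with \([u_j](x)\ne0\),
which is fresh, lies in \([e,e+\rho)\).

It remains to show that \(e(x)\) takes every nonnegative integer value on
breakpoints.  Its values are unbounded, since otherwise the breakpoints of all
\(u_j\) would lie in one finite set, and the \(u_j\) would span a
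finite-dimensional space.  If \(x\) is a breakpoint of \(u_j\) and
\(e(x)\ge1\), then \(j\ge1\), and by \eqref{eq:jumps} some \(2x-k\) is a
breakpoint of \(u_{j-1}\).  Since \(e(2x-k)=e(x)-1\), no value is skipped.
\end{proof}

\subsection{Counting the weights in a slab}

\begin{proof}[Proof of Theorem~\ref{thm:generic}(b)]
Assume that \(w^2\le n/(64p\rho)\), and consider a generating network of width
at most \(w\) and depth \(D\).  Apply Lemma~\ref{lem:slab} with \(I=(n/2,n]\)
and \(k=4w\), so that \(\Delta\le16wD/n\).  Let \(\Theta\) be the set of weights
of layers \(\ell+1,\ldots,\ell+\Delta\) and of the readouts indexed by \(S\).
Then we have
\begin{equation}
\label{eq:theta}
  |\Theta|\le w^2\Delta+4pw^2\le\frac{16w^3D}{n}+\frac{n}{16\rho}.
\end{equation}
We show that \(|\Theta|\ge n/(8\rho)\).

Let \(\F\subset\R\) be the field generated over \(\K\) by
\(\lambda_0,\ldots,\lambda_{n-1}\) and all weights of the network and its
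readouts.  The derivations \(\partial:\F\to\R\) that vanish on \(\K\) form a
real vector space.  Since the \(\lambda_r\) are algebraically independent over
\(\K\) and the characteristic is zero, the linear map
\(\partial\mapsto(\partial\lambda_0,\ldots,\partial\lambda_{n-1})\) is onto
\(\R^n\).  Call \(\partial\) \emph{admissible} if it also vanishes on
\(\Theta\).  The admissible derivations are mapped onto a subspace
\(U\subset\R^n\) of codimension at most \(|\Theta|\).  Call \(r\in[0,n)\) a
\emph{pivot} if it is the first nonzero position of a vector in \(U\).  By
Gaussian elimination, at most \(|\Theta|\) indices in \([0,n)\) are not pivots.

Let \(j<n/2\) be fresh, and choose \(x\) with \([u_j](x)\ne0\) and
\([u_i](x)=0\) for \(i<j\).  Apply \eqref{eq:slab} just to the right and just to
the left of \(x\).  This gives
\[
  \bigl([\gamma_m](x)\bigr)_{m\in S}=M_+h_\ell'(x+)-M_-h_\ell'(x-),
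\]
where the entries of \(M_\pm\) lie in \(\Z[\Theta]\) and those of
\(h_\ell'(x\pm)\) lie in \(\F\).  An admissible derivation annihilates
\(M_\pm\).  For admissible \(\partial\), the vectors
\begin{equation}
\label{eq:tangent}
  \bigl(\partial[\gamma_m](x)\bigr)_{m\in S}
\end{equation}
therefore lie in the sum of the ranges of \(M_+\) and \(M_-\), which has
dimension at most \(2w\).

On the other hand, all slopes of \(V^m\gamma_0\) and \(u_i\) have entries in
\(\K\).  Hence \eqref{eq:convolution} yields
\[
  \partial[\gamma_m](x)=\sum_{i=j}^{m-1}(\partial\lambda_{m-1-i})\,[u_i](x).
\]
Suppose that \(m_0\in S\) and that \(m_0-1-j\) is a pivot, witnessed by an
admissible \(\partial\).  The last sum vanishes for \(m<m_0\), and for \(m=m_0\)
it equals \((\partial\lambda_{m_0-1-j})[u_j](x)\ne0\).  The vectors
\eqref{eq:tangent} obtained from different \(m_0\) are thus linearly
independent.  It follows that, for at least \(2w\) of the \(4w\) indices
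\(m\in S\), the number \(m-1-j\in[0,n)\) is not a pivot.

By Lemma~\ref{lem:fresh}, there are at least
\(\lfloor n/(2\rho)\rfloor\ge n/(4\rho)\) fresh indices \(j<n/2\).  For a fixed
\(m\in S\), at most \(|\Theta|\) of them make \(m-1-j\) a nonpivot.  Counting
the pairs \((m,j)\) in both ways gives
\[
  2w\cdot\frac{n}{4\rho}\le4w|\Theta|,
\]
as claimed.  Together with \eqref{eq:theta}, this yields
\(D\ge n^2/(256\rho w^3)\).
\end{proof}

\begin{example}[A modulated L\'evy--C dragon]
In \cite[Example~7.3]{folding}, the anchored defects of the L\'evy--C polygons
satisfy \eqref{eq:recursion} with \(\gamma_0=0\), all \(\lambda_r=1\), and
\[
  A_0=\frac12\begin{bmatrix}1&-1\\1&1\end{bmatrix},
  \qquad
  A_1=\frac12\begin{bmatrix}1&1\\-1&1\end{bmatrix},
  \qquad
  B=\tfrac12\tau\,\mathbf e_2 .
\]
By Proposition~\ref{prop:one-pass}, this trajectory is generated at fixed width
and linear depth.  Since \(A_0\) is invertible, \(2^{-j-1}\) is a breakpoint of
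\(V^jB\), and it is not a breakpoint of \(V^iB\) for \(i<j\).  So the \(V^jB\)
are linearly independent.  Now choose the \(\lambda_r\) independently and
uniformly in \([1,1+\delta_r]\), with arbitrary \(\delta_r>0\).  Almost surely,
the optimal depth becomes \(\Theta(n^2)\) at every sufficiently large fixed
width, however fast \(\delta_r\) tends to zero.
\end{example}

\section{Conclusions}
\label{sec:conclusions}

Under stage-dependent forcing, one affine refinement iterate and the trajectory
leading to it have different ReLU complexities.  The first needs only fixed
width and linear depth.  The second, with each iterate read from one layer, has
worst-case depth of order \(n^2/w^2+n/\log w\) for \(C_0\le w\le2^n\).  Thus no
construction with the width and depth of \cite{folding} can always deliver the
intermediate iterates at the input point.  For the tent recursion, this is
possible precisely when the coefficients have a rational generating series.

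For a general mask with generic coefficients, we have determined the exponent
of \(n\) at fixed width, but our bounds leave the exponent of \(w\) between two
and three.  We also leave open which other masks obey the recurrence criterion,
and how many weights are needed when a readout may use several distant layers.

\appendix

\section{Approximate chronological generation}
\label{app:approximate}

This appendix shows that exactness is not essential for the quadratic bound.
Consider the tent recursion.  Let \(\Dep^\uparrow_w(n;b)\) be the least depth of
a network of width at most \(w\) that chronologically generates functions
\(f_1,\ldots,f_n\) with \(|f_m-\gamma_m|\le2^{-b}\) on \([0,1]\), where \(b\) is
a positive integer.

\begin{theorem}[Cost of accuracy]
\label{thm:approximate}
Let all \(\lambda_r\in\{0,1\}\).
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.5em]
\item There are absolute constants \(w_0,C\) such that
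\(\Dep^\uparrow_{w_0}(n;b)\le Cn(b+\log_2n)\).
\item Suppose that \((\lambda_r)\) is not eventually periodic, and that every
finite word occurring in it recurs with bounded gaps.  For each \(w\), there
are \(c_w,b_w>0\), depending also on the sequence, such that
\(\Dep^\uparrow_w(n;b)\ge c_wnb\) for \(b_w\le b\le n\).
\end{enumerate}
\end{theorem}

The Thue--Morse sequence satisfies the hypotheses of (b).  For such sequences
and fixed \(w\ge w_0\), the optimal depth is \(\Theta(nb)\) in the range
\(\log_2n\le b\le n\).

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:approximate}(b)]
The words \(v_r=(\lambda_{r-w},\ldots,\lambda_r)\), \(r\ge w\), span
\(\R^{w+1}\).  Otherwise the sequence would satisfy a linear recurrence and,
having finitely many values, would be eventually periodic.  Choose a basis
among these words.  There is \(\delta\in(0,1]\) such that every \(c\) with
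\(\|c\|_1=1\) satisfies \(|c\cdot v|\ge\delta\) for some basis word \(v\).
Choose an integer \(G\ge\log_2(3/\delta)\) so that each basis word occurs as
\(v_r\) in every block of \(G\) consecutive nonnegative indices \(r\).

Let \(\max\{6G,2w+2\}\le b\le n\), and consider an approximating network of
depth \(D\).  Apply Lemma~\ref{lem:slab} with \(I=(n/2,n]\) and \(k=w+1\).  We
obtain an interval \(S=[m_*-w,m_*]\), a vector \(c\) with \(\|c\|_1=1\), and a
set \(X\subset[0,1]\) with \(\Prob(X)\ge2^{-8w^2D/n}\) on which
\(\sum_mc_mf_m\) is constant.  The function \(F=\sum_mc_m\gamma_m\) is within
\(2^{-b}\) of that constant on \(X\).  In the notation of \eqref{eq:mu},
\[
  2^{-m_*}F'=\sum_{r=0}^{m_*-1}2^{-r}\mu_{m_*-r}\,\varepsilon_{m_*-r},
\]
where \(|\mu_j|\le1\) and \(\mu_{m_*-r}=c\cdot v_r\) for \(r\ge w\).

Put \(h=\lfloor b/(6G)\rfloor\).  For \(1\le i\le h\), choose
\(r_i\in[(2i-2)G,(2i-1)G)\) with \(|c\cdot v_{r_i}|\ge\delta\).  Then
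\(r_i<b/3<m_*\), and the numbers \(a_i=2^{-r_i}|\mu_{m_*-r_i}|\) satisfy
\[
  a_{i+1}\le a_i/3,
  \qquad
  a_h\ge\delta2^{-b/3}.
\]
Distinct choices of signs in \(\sum_i\pm a_i\) give values at least \(a_h\)
apart.  Conditioning on the other signs, we find that \(|2^{-m_*}F'|<a_h/2\) on
a set of measure at most \(2^{-h}\).  On each remaining dyadic interval of
length \(2^{-m_*}\), the function \(F\) is affine and varies by at least
\(a_h/2\).  The set \(X\) fills a fraction at most \(4\cdot2^{-b}/a_h\) of such
an interval.  Therefore
\[
  2^{-8w^2D/n}\le2^{-h}+4\delta^{-1}2^{-2b/3},
\]
and the assertion follows for all sufficiently large \(b\).
\end{proof}

\subsection{The upper bound}

We combine Kronecker substitution with bit extraction \cite{bmm} and the median
device of \cite{lsyz}.

\begin{proof}[Proof of Theorem~\ref{thm:approximate}(a)]
The ramp \(\sigma(K(y-\frac12)+1)-\sigma(K(y-\frac12))\) returns the first
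binary digit of \(y\in[0,1)\), unless \(\frac12-\frac1K<y<\frac12\).  With \(K\)
large, successive digits can thus be extracted at fixed width and constant
depth per digit.  This works for dyadic rationals of bounded denominator, and
for the first \(\beta\) digits of numbers that stay a known positive distance
from \(2^{-\beta}\Z\).

Put \(\beta=b+\lceil\log_2n\rceil+1\), \(H=n+\beta\), and \(M=4^\beta\).  Call
\(x\in[0,1]\) \emph{good} if its distance from \(2^{-H}\Z\) is at least
\(2^{-H-3}\).  For good \(x\) and \(1\le j\le n\), the point \(\tau^j(x)\) is at
least that far from \(2^{-\beta}\Z\).  We can therefore compute the integers
\(y_j=\lfloor2^\beta\tau^j(x)\rfloor\) in turn, and accumulate
\(Y=\sum_{j=1}^ny_jM^{-j}\), in depth \(O(n\beta)\).

Multiply \(Y\) by the constant \(\sum_{r<n}\lambda_rM^{-r}\).  No carries occur
in base \(M\), since \(n2^\beta<M\).  For \(m\le n\), the \(m\)-th digit of the
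product is \(d_m=\sum_{j\le m}\lambda_{m-j}y_j\), and
\[
  |2^{-\beta}d_m-\gamma_m(x)|\le n2^{-\beta}.
\]
Extracting \(d_1,\ldots,d_n\) in order takes depth \(O(n\beta)\).

For arbitrary \(x\in[0,1]\), let \(x'\) be the nearest point of
\([2^{-H-2},1-2^{-H-2}]\).  Run three copies of this network, at \(x'\) and at
\(x'\pm2^{-H-2}\).  At least two of these points are good.  Each is within
\(2^{-H-1}\) of \(x\), and \(\gamma_m\) has Lipschitz constant at most
\(2^{n+1}\).  The median of the three outputs is therefore within
\((n+1)2^{-\beta}\le2^{-b}\) of \(\gamma_m(x)\).  Computing it takes constant
additional width and constant depth for each \(m\).
\end{proof}

\end{document}
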